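# Online Resource Allocation with Advance Information on Consumption: Removing the Price of Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2026a) showed that continuous random consumption can force regret of order $T^{1/2-1/(2p)}$ in online resource allocation, where $p>1$ measures how thin demand is near a degenerate cutoff. We ask which part of the unknown future causes this loss.

If the consumption vectors are known in advance and only the rewards arrive online, regret is at most $(\tfrac12Ld+o(1))\log T$. Here $d$ is the number of resources and $L$ is an explicit constant of the reward laws. The bound holds for every capacity and every consumption sequence whose nonzero entries are bounded above and below. It needs neither stationarity nor non-degeneracy, and its leading constant is optimal.

In Zhang's model much less information suffices, provided that demand is thin only at the ends of its support. The total volume of each type gives $O(\log T)$ regret. A forecast of these totals with error $\Delta$ gives regret $\Delta^{1-1/p}$, up to logarithmic factors.

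Conversely, on Zhang's hard instances, no message with $N$ possible values brings regret below order $(\sqrt T/N)^{1-1/p}$, for $N$ up to nearly $\sqrt T$. This remains true if every future reward is also revealed.

## 1 Introduction

An online allocation policy commits capacity to requests one at a time, while its hindsight benchmark sees them all at once. Regret is the value of that extra knowledge. In applications, part of the knowledge can often be obtained. A carrier may have a manifest of shipments before it has the bids, and a platform may forecast total traffic without knowing individual requests.

The question is which part is worth having. It is sharpest in the model of Zhang (2026a), where a request has both a random reward and a random size. The two sources of randomness together create a corner in the support of the value-to-size ratio, and regret becomes polynomial. Since both are needed to create the corner, one might expect that foreseeing either would remove its effect.

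This paper shows that their roles differ. Foreseeing all rewards leaves the polynomial rate unchanged. Foreseeing consumption removes it, however heterogeneous the consumption is.

### 1.1 Literature review

For finitely supported arrivals, regret is bounded (Arlotto and Gurvich, 2019; Vera and Banerjee, 2021). For continuous rewards, logarithmic or nearly logarithmic bounds were proved by Lueker (1998), Li and Ye (2022), and Bray (2024), under conditions that keep the fluid dual price stable. Chen and Wang (2025) obtain $O((\log T)^2)$ for classes of i.i.d. arrivals with a unique dual price. Xu et al. (2026) obtain the same order for smoothly varying, non-degenerate arrivals, using one sample per period.

With finitely many consumption vectors, Jiang, Ma, and Zhang (2025) prove $O((\log T)^2)$ without non-degeneracy, and Zhang (2026b) shows that this order is tight. Zhang (2026a) lets a random scalar size multiply each vector. He determines the polynomial exponent $1/2-1/(2p)$ and leaves general consumption vectors open.

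The positive results closest to ours concern pricing, where the consumption of each product is known. Jasin (2014) obtains logarithmic regret from one fluid solve followed by linear corrections, assuming an interior fluid solution. Ao, Jiang, and Simchi-Levi (2025) obtain logarithmic regret for linear demand without non-degeneracy. Both treat a fixed set of products. We allow a different consumption vector in every period, and our constants do not depend on the conditioning of the resulting matrix.

### 1.2 Main results

We use Zhang's first example as a guide. There is one resource of capacity $3T/2$, and reward and size are independent and uniform on $[1,2]$. In this example $p=2$.

| Known in advance | Optimal regret |
|---|---|
| Nothing (Zhang, 2026a) | $T^{1/4}$, up to logarithms |
| Every reward | $T^{1/4}$, up to logarithms |
| The best message with $N$ values | $(\sqrt T/N)^{1/2}$, up to logarithms |
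| Total size, with worst-case error $\Delta$ | $\Delta^{1/2}$, up to logarithms |
| Total size, with error $1$ | $O(\log T)$ |
| Every size | at most $(\tfrac18+o(1))\log T$ |

The ranges of $N$ and $\Delta$ are given in Theorem 2.6.

The last row is an instance of Theorem 2.3, which allows arbitrary consumption vectors. Theorem 2.4 shows that, to first order, no known consumption sequence is harder than $d$ separate multisecretary problems. Thus degeneracy does not even raise the worst-case leading constant.

Theorems 2.5 and 2.6 give the other rows. They also explain Zhang's exponent. Regret behaves like the forecast error raised to the power $1-1/p$, and a policy with no advance information has forecast error of order $\sqrt T$.

### 1.3 Overview of the analysis

**Let the undecided requests absorb the noise.** When consumption is known, a request accepted with probability $x$ creates variance $x(1-x)$. The same quantity measures how cheaply its acceptance probability can be changed. We offset each surprise by a weighted ridge regression on the future requests. One log-determinant potential bounds the total cost.

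**Fix the forecast, then take a maximum.** A forecast depends on the future, so conditioning on it destroys independence. We instead run the policy with each possible forecast held fixed and prove an exponential moment bound. There are polynomially many forecasts, so the worst one adds only $O(\log T)$.

**Bound the chance that a policy is lucky.** A message with $N$ values selects one of $N$ ordinary policies. We show that, on a fixed event of constant probability, a single policy has regret at most $h^{1-1/p}$ with probability only $O(h/\sqrt T)$. A union bound finishes the proof.

### 1.4 Further related work

Martingale updates of inclusion probabilities come from survey sampling (Deville and Tillé, 2004; Bondesson and Thorburn, 2008). Least-squares and ridge updates appear in the Gram–Schmidt walk (Bansal et al., 2018; Harshaw et al., 2024). Our potential is a version, with random weights, of the elliptical potential used for linear bandits (Abbasi-Yadkori et al., 2011).

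Lyu and Cheung (2023) use predictions of total demand in bandits with knapsacks. Böckenhauer et al. (2014) study advice for adversarial knapsacks, and Bray (2026) studies lookahead in loss networks.

Section 2 states the results. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds.

## 2 Model, Assumptions, and Main Results

### 2.1 Model

There are $d$ resources with capacity $b\in\mathbb R_+^d$. Request $t\le T$ has consumption $a_t\in\mathbb R_+^d$ and reward $V_t\in[0,\bar v]$. On seeing the request, a policy chooses $X_t\in\{0,1\}$, subject to $\sum_ta_tX_t\le b$. All distributions are known.

For a list $W$ of requests, define

$$\mathrm{OPT}(b;W)=\max\Big\{\sum_{t\in W}V_t\xi_t:\ \sum_{t\in W}a_t\xi_t\le b,\ 0\le\xi_t\le1\Big\}.$$

Regret is $\mathrm{Reg}_T=\mathbb E[\mathrm{OPT}-\sum_tV_tX_t]$, where $\mathrm{OPT}$ refers to the full list. Throughout, $\ell=\log(eT)$ and $w(x)=x(1-x)$.

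In the **preview model**, $a_1,\dots,a_T$ are arbitrary and known at the start. The rewards are independent, with possibly different laws. After rescaling the resources, every entry of every $a_t$ lies in $\{0\}\cup[\alpha,1]$, where $\alpha>0$. Each $a_t$ has at most $\kappa\le d$ nonzero entries.

In the **scalar-size model** of Zhang (2026a), the triples $(J_t,\beta_t,V_t)$ are i.i.d. and $a_t=\beta_ta^{J_t}$. Type $k\in\{1,\dots,K\}$ has probability $\pi_k>0$ and direction $a^k\ne0$. Sizes lie in $[\beta_-,\beta_+]$, with $\beta_->0$. Put $R=V/\beta$ and $\bar\beta_k=\mathbb E[\beta\mid J=k]$. The size-weighted ratio law and the realized volume of type $k$ are

$$\nu_k(I)=\frac{\mathbb E[\beta\mathbf 1\{R\in I\}\mid J=k]}{\bar\beta_k},\qquad M_k=\sum_{t\le T}\beta_t\mathbf 1\{J_t=k\}.$$

For $\Delta\ge1$, a **$\Delta$-forecast** is an integer vector $\widehat M$, revealed at the start, such that $\|\widehat M-M\|_\infty\le\Delta$ with probability at least $1-1/T$. It may depend on the whole arrival sequence in any way. The policy knows $\Delta$.

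### 2.2 A distributional condition

For a compactly supported law $\nu$, let $Q$ be its nonincreasing quantile function. Thus $Q(U)\sim\nu$ when $U$ is uniform on $[0,1]$.

**Definition 2.1.** The constant $L(\nu)\in[0,\infty]$ is the least $L$ such that

$$Q(x)-Q(y)\le L\int_x^y\frac{ds}{w(s)},\qquad 0<x<y<1.$$

If $\nu$ has distribution function $F$ and a positive density $f$ on an interval, then $L(\nu)=\operatorname{ess\,sup}F(1-F)/f$. Up to a factor of two, this is the reciprocal of the isoperimetric constant of $\nu$ (Bobkov and Houdré, 1997).

A density bounded below by $f_0$ on its interval of support has $L\le1/(4f_0)$. The constant remains finite if the density vanishes like a power at the two ends.

When $L$ is finite, $Q$ extends continuously to $[0,1]$. Define

$$\phi(x)=\int_0^xQ(s)\,ds,\qquad D(y|x)=\phi(x)+Q(x)(y-x)-\phi(y).$$

The quantity $D(y|x)$ is the integral of $|Q(s)-Q(x)|$ over the interval between $x$ and $y$. If $V\sim\nu$ and $\xi\in[0,1]$ is any random variable, then

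$$\mathbb E[V\xi]\le\phi(\mathbb E\xi).\tag{2.1}$$

This follows from $V\xi\le(V-q)^++q\xi$ with $q=Q(\mathbb E\xi)$.

**Lemma 2.2 (Quantile estimates).** *Suppose $L(\nu)\le L<\infty$, and put $L'=L+Q(0)-Q(1)$. For $x,y\in[0,1]$:*

*(a) If $|y-x|\le\eta w(x)$ with $\eta<1$, then $w(x)D(y|x)\le L(y-x)^2/(2(1-\eta))$.*

*(b) $w(y)|Q(x)-Q(y)|\le L'|x-y|$.*

*(c) $w(x)D(y|x)\le L'(y-x)^2/2$.*

*(d) $w(y)(Q(x)-Q(y))^2\le2L'D(y|x)$.*

*Proof.* The function $w$ is 1-Lipschitz. In (a), it is at least $(1-\eta)w(x)$ between $x$ and $y$, and integration gives the bound.

Let $\omega=|Q(x)-Q(y)|$, and let $w_0$ be the minimum of $w$ between $x$ and $y$. Then $\omega w_0\le L|x-y|$ and $w(y)\le w_0+|x-y|$. This gives (b), and integrating (b) gives (c).

For (d), assume $\omega w(y)>0$. By (b), every $s$ between $x$ and $y$ satisfies

$$|Q(s)-Q(x)|\ge\omega-L'|s-y|/w(y).$$

The right side reaches zero within this interval, again by (b). Integrating its positive part gives (d). ∎

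For the scalar-size model we use two conditions.

**Assumption 1.**

(a) Each $\nu_k$ is atomless and $L(\nu_k)<\infty$. Its support is then an interval $S_k=[r_k^-,r_k^+]$.

(b) For some $p\ge1$ and $c>0$, every interval $I\subseteq S_k$ has $\nu_k(I)\ge c|I|^p$.

Part (b) is the lower half of Zhang's active-mass condition. Part (a) holds throughout his class with $p=1$. It also holds in his independent value-and-size class, where he shows that the ratio density is locally bounded below in the interior and comparable to a power at each end. We need no condition on the ratio law given the size.

Some restriction like (a) is necessary. Thin mass at an interior quantile forces polynomial regret even with unit sizes (Besbes, Kanoria, and Kumar, 2024), and there a preview of consumption says nothing.

### 2.3 Main regret bounds

**Theorem 2.3 (Previewed consumption).** *In the preview model, suppose that every reward law has constant at most $L$. Put $\ell_d=\log(1+T/d)$. For every $b$ and $0<\eta\le1/2$, the balancing policy of Section 3 satisfies*

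$$\mathrm{Reg}_T\le(1+3\eta)\frac{Ld}{2}\,\ell_d+\frac{\bar vd}{\alpha}\Big(1+\sqrt{2\kappa\ell_d/\eta}\Big).$$

By conditioning, the theorem also applies to random consumption that is revealed at the start. In that case $L$ bounds the constants of the conditional reward laws.

**Theorem 2.4 (The sharp constant).** *Fix $d$ and $\alpha$. Let all rewards have a law $\nu$ that is supported on an interval and has a continuous positive density in its interior. Then*

$$\lim_{T\to\infty}\frac1{\log T}\ \sup_{a_1,\dots,a_T,\,b}\ \inf_{\text{policies}}\mathrm{Reg}_T=\frac{d\,L(\nu)}2,$$

*including when $L(\nu)=\infty$.*

**Theorem 2.5 (Volume forecasts).** *Consider the scalar-size model under Assumption 1(a).*

*(i) Given a 1-forecast, a policy attains $\mathrm{Reg}_T\le C\ell$.*

*(ii) Suppose that Assumption 1(b) also holds. Given a $\Delta$-forecast, a policy attains*

$$\mathrm{Reg}_T\le C\big(\ell^2+\Delta^{1-1/p}\ell^{1/p}\big).$$

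*The constant $C$ does not depend on $T$, $b$, or $\Delta$.*

With deterministic sizes, part (i) says that the type counts remove the second logarithm that Zhang (2026b) proved necessary.

The rounded mean of $M$ is an $O(\sqrt{T\ell})$-forecast and requires no information. For $p>1$, part (ii) then gives $O(T^{1/2-1/(2p)}\ell^{(p+1)/(2p)})$, one logarithmic factor below the bound of Zhang (2026a).

For the converse we use Zhang's hard family. Fix $p>1$. There is one resource and one type, $b=3T/2$, and

$$V\sim\mathrm{Unif}[1,2],\qquad 2-\beta\sim\mathrm{Beta}(p-1,p-1),\qquad V\text{ and }\beta\text{ independent}.\tag{2.2}$$

This family satisfies Assumption 1 with exponent $p$. Its ratio support is $[1/2,2]$, and $\nu([\tfrac12,\tfrac12+x])\asymp x^p$ as $x\downarrow0$ (Zhang, 2026a, Section 4.1).

**Theorem 2.6 (Limits of advance information).** *Consider the family (2.2), and suppose that all rewards are revealed at the start. There is $c>0$ such that the following hold for all large $T$.*

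*(i) Suppose that the policy also receives an arbitrary function of the arrival sequence with at most $N$ values, where $1\le N\le\sqrt T/\ell^2$. Then*

$$\mathrm{Reg}_T\ge c\,(\sqrt T/N)^{1-1/p}.$$

*(ii) Suppose instead that it receives $\widehat M=\Delta\lfloor M/\Delta\rfloor$, for an integer $\Delta\in[\ell^2,\sqrt T]$. Then $\mathrm{Reg}_T\ge c\,\Delta^{1-1/p}$.*

Dividing the range $3T/2\pm O(\sqrt{T\ell})$ into $N$ cells gives a forecast with $\Delta=O(1+\sqrt{T\ell}/N)$. By Theorem 2.5, the rounded total size is therefore an optimal message up to logarithmic factors. In particular, $(\tfrac12+o(1))\log_2T$ bits give logarithmic regret on this family, while $(\tfrac12-\epsilon)\log_2T$ bits leave polynomial regret.

## 3 Proof of the Preview Bound

### 3.1 The balancing policy

Write $V_t=Q_t(U_t)$ with independent uniform ranks $U_t$, randomizing at atoms if necessary. Let $x^1$ solve the fluid problem

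$$\max\Big\{\sum_s\phi_s(x_s):\ \sum_sa_sx_s\le b,\ x\in[0,1]^T\Big\}.$$

By (2.1), its value is at least $\mathbb E\,\mathrm{OPT}$.

At the start of period $t$, the policy holds probabilities $x_s^t$ for $s\ge t$. Put $w_s^t=w(x_s^t)$ and $\gamma=\kappa/\eta$, and define

$$H_t=\gamma I+\sum_{s>t}w_s^ta_sa_s^\top,\qquad g_t=H_t^{-1}a_t,\qquad Y_t=\mathbf 1\{U_t\le x_t^t\}.$$

Request $t$ is *selected* if $Y_t=1$. A selected request is accepted if it fits and is *blocked* otherwise. In every case the policy updates

$$x_s^{t+1}=x_s^t-(Y_t-x_t^t)\,w_s^t\,a_s^\top g_t,\qquad s>t.\tag{3.1}$$

Since $|a_s^\top g_t|\le\kappa/\gamma=\eta$, each probability moves by at most $\eta w_s^t$. It therefore stays in $[0,1]$. Each $x_s^t$ is a martingale in $t$, and the fluid problem is never solved again.

### 3.2 A potential bound

Let $\mathbb E_t$ denote expectation given the first $t-1$ periods. Define $\tau_t=w_t^t\,a_t^\top g_t$, so that $0\le\tau_t\le\eta/4$. Since $a_t^\top g_t=g_t^\top H_tg_t$,

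$$\tau_t=w_t^t\sum_{s>t}w_s^t(a_s^\top g_t)^2+\gamma w_t^t\|g_t\|_2^2.\tag{3.2}$$

The first term will bound lost reward, and the second will bound uncorrected consumption.

**Lemma 3.1.** $\mathbb E\sum_t\tau_t\le(1+\eta/4)\,d\ell_d$.

*Proof.* Set

$$\Psi_t=\log\det\Big(I+\gamma^{-1}\sum_{s\ge t}w_s^ta_sa_s^\top\Big).$$

The matrix determinant lemma gives $\Psi_t=\log\det(H_t/\gamma)+\log(1+\tau_t)$.

Concavity of $w$ gives $\mathbb E_tw_s^{t+1}\le w_s^t$. The function $\log\det$ is concave and increasing on positive definite matrices, so

$$\mathbb E_t\Psi_{t+1}\le\log\det(H_t/\gamma)=\Psi_t-\log(1+\tau_t).$$

We have $\Psi_{T+1}=0$. The arithmetic–geometric mean inequality for the eigenvalues gives

$$\Psi_1\le d\log\Big(1+\frac{T\kappa}{4d\gamma}\Big)\le d\ell_d.$$

Sum over $t$ and use $\tau_t\le(1+\eta/4)\log(1+\tau_t)$. ∎

### 3.3 Proof of Theorem 2.3

*Selected reward.* The expected reward of the selected requests is $\sum_s\mathbb E\phi_s(x_s^s)$. By the martingale property, Lemma 2.2(a), and (3.2),

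$$\begin{aligned}\sum_{s>t}\big(\phi_s(x_s^t)-\mathbb E_t\phi_s(x_s^{t+1})\big)&=\sum_{s>t}\mathbb E_tD_s(x_s^{t+1}|x_s^t)\\&\le\frac{L\,w_t^t}{2(1-\eta)}\sum_{s>t}w_s^t(a_s^\top g_t)^2\le\frac{L\tau_t}{2(1-\eta)}.\end{aligned}$$

Sum over $t$ and apply Lemma 3.1. Since $(1+\eta/4)/(1-\eta)\le1+3\eta$, the selected reward falls short of the fluid value by at most $(1+3\eta)Ld\ell_d/2$.

*Blocked requests.* Define the planned consumption

$$A_t=\sum_{s<t}a_sY_s+\sum_{s\ge t}a_sx_s^t,$$

so that $A_1\le b$. By (3.1),

$$A_{t+1}-A_t=(Y_t-x_t^t)\big(a_t-(H_t-\gamma I)g_t\big)=\gamma(Y_t-x_t^t)g_t.$$

These increments are martingale differences. Equation (3.2) and Lemma 3.1 give

$$\mathbb E\|A_{T+1}-A_1\|_2^2\le\gamma\,\mathbb E\sum_t\tau_t\le2\kappa d\ell_d/\eta.$$

Suppose that resource $j$ blocks some request. Then the accepted requests use more than $b_j-1$ of it. The blocked requests therefore ask for at most $|A_{T+1,j}-A_{1,j}|+1$ units of resource $j$ in total. Each request blocked by $j$ asks for at least $\alpha$ units.

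Hence at most $(d+\|A_{T+1}-A_1\|_1)/\alpha$ requests are blocked. By Cauchy–Schwarz, the expectation of this number is at most $(d/\alpha)(1+\sqrt{2\kappa\ell_d/\eta})$. Each blocked request costs at most $\bar v$. ∎

## 4 Proof of the Forecast Bounds

In this section, constants depend only on the arrival law and the directions. Let $\Pi_k$ be the projection onto $S_k$.

Under Assumption 1(a), the quantile function $Q_k$ of $\nu_k$ is a decreasing homeomorphism from $[0,1]$ to $S_k$. The rank $U=Q_J^{-1}(R)$ of a request lies in $(0,1)$ almost surely and satisfies

$$\mathbb E[\beta\mathbf 1\{U\le y\}\mid J=k]=\bar\beta_ky.\tag{4.1}$$

We clip $\widehat M$ to $[0,\lceil\beta_+T\rceil]^K$, which does not increase its error. Both policies below are always feasible. An event of probability $O(1/T)$ thus contributes $O(1)$ regret, and we may ignore failure of the forecast.

We use one consequence of Jensen's inequality. For $\theta>0$ and any random variables $\Gamma_i$,

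$$\mathbb E\max_i\Gamma_i\le\theta^{-1}\log\sum_i\mathbb Ee^{\theta\Gamma_i}.\tag{4.2}$$

### 4.1 Accurate totals: a quota for each type

Fix a type and drop its index. The *quota rule* has inputs $m_0\ge0$ and $x\in[0,1]$. Its state is a remaining volume $m$ and a remaining quota $u$, initially $(m_0,xm_0)$. For each request it acts as follows.

1. If $m<2\beta_+$, it stops and selects nothing more.
2. If $0<\min\{u,m-u\}<\beta_+$, it resets $u$ to the nearer of $0$ and $m$.
3. It sets $Y=\mathbf 1\{U\le u/m\}$, selects the request if $Y=1$, and moves to $(m-\beta,\,u-\beta Y)$.

The inequalities $0\le u\le m$ are preserved. Once $u\in\{0,m\}$, this remains true, so there is at most one reset.

Put $q=Q(x)$, and charge each step the cost

$$\Gamma^{\rm step}=\beta\big[(R-q)^+-(R-q)Y\big]\ge0.$$

Let $\Gamma(m_0,x)$ be the total cost until the rule stops, when it is run on an infinite i.i.d. stream of this type.

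**Lemma 4.1.** *There are $\theta,C>0$ such that $\mathbb Ee^{\theta\Gamma(m_0,x)}\le(2+m_0)^C$ for all deterministic inputs.*

*Proof.* Use the potential $P=mD(u/m\,|x)$, which is nonnegative and initially zero. Consider an execution of step 3, with $y=u/m$. Primes denote the next state. Then $m'\ge m/2$ and $y'-y=\beta(y-Y)/m'$, so

$$P'-P=-\beta D(y|x)+\beta(q-Q(y))(y-Y)+m'D(y'|y).\tag{4.3}$$

Conditionally on the past, (4.1) gives

$$\mathbb E\Gamma^{\rm step}=\bar\beta D(y|x),\qquad\mathbb E[\beta(y-Y)]=0,\qquad\mathbb E[\beta(y-Y)^2]=\bar\beta w(y).$$

The middle term of (4.3) has mean zero. Its second moment is at most $CD(y|x)$, by Lemma 2.2(d).

The last term lies in $[0,\beta_+|S|]$. It vanishes if $y\in\{0,1\}$. Otherwise its mean is at most $C/m$, by Lemma 2.2(c).

Thus $\zeta=\Gamma^{\rm step}/2+P'-P$ is uniformly bounded, and

$$\mathbb E\zeta\le-\tfrac12\bar\beta D(y|x)+\frac Cm,\qquad\mathbb E\zeta^2\le CD(y|x)+\frac Cm.$$

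Since $e^v\le1+v+v^2$ for $|v|\le1$, a small fixed $\theta$ gives $\mathbb Ee^{2\theta\zeta}\le e^{C/m}$.

The volume $m$ falls by at least $\beta_-$ per step, so $\sum1/m\le C\log(2+m_0)$ on every path. The supermartingale inequality now gives

$$\mathbb E\exp\Big(2\theta\sum\zeta\Big)\le(2+m_0)^C.$$

The reset changes $P$ by at most $\beta_+|S|$. Hence $\Gamma\le2\sum\zeta+C$, which proves the lemma. ∎

*Proof of Theorem 2.5(i).* Let $x$ maximize $\sum_k\widehat M_k\phi_k(x_k)$ over $[0,1]^K$, subject to $\sum_k\widehat M_kx_ka^k\le b$. The objective is continuously differentiable and the constraints are linear. There is therefore a multiplier $\lambda\ge0$ such that, with $s_k=\lambda^\top a^k$,

$$q_k:=Q_k(x_k)=\Pi_k(s_k),\qquad\sum_ks_k\widehat M_kx_k=\lambda^\top b.$$

If $\widehat M_k=0$, we choose $x_k$ to satisfy the first relation.

Let $v_k$ be the type-$k$ volume accepted in hindsight. Feasibility gives $\sum_ks_k(v_k-\widehat M_kx_k)\le0$. If $q_k<s_k$, then $x_k=0$. If $q_k>s_k$, then $x_k=1$ and $v_k-\widehat M_k\le1$. Replacing $s_k$ by $q_k$ therefore increases the sum by at most a constant. It follows that

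$$\mathrm{OPT}\le\sum_t\beta_t(R_t-q_{J_t})^++\sum_kq_k\widehat M_kx_k+C.\tag{4.4}$$

For each $k$, fix a grid of $O(T)$ points in $[0,1]$, containing both ends, such that both $x$ and $Q_k(x)$ change by at most $1/T$ between neighbors. Round $x_k$ down to a grid point $\tilde x_k$. The policy runs the quota rule on type $k$ with inputs $(\widehat M_k,\tilde x_k)$. It accepts each selected request that fits.

The forecast has error at most one. Hence each rule ends with $0\le u\le m=O(1)$, and only $O(1)$ requests of its type arrive after it stops. The selected volume of type $k$ is $\widehat M_kx_k+O(1)$. The counting argument of Section 3.3 then shows that only $O(1)$ requests are blocked.

The step cost is $\beta$-Lipschitz in $q$, so replacing $Q_k(\tilde x_k)$ by $q_k$ changes the total cost by $O(1)$. Comparing the selected reward with (4.4) gives the pathwise bound

$$\mathrm{OPT}-\sum_tV_tX_t\le C+\sum_k\Gamma_k(\widehat M_k,\tilde x_k).$$

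Here the requests of each type are viewed as an initial segment of an infinite i.i.d. stream. Each rule has $O(T^2)$ possible inputs. Bound each $\Gamma_k$ by its maximum over these inputs, and apply Lemma 4.1 and (4.2). ∎

### 4.2 Inaccurate totals: stability of the cutoffs

For a list $W$ of $n\le T$ requests, let $M_k(W)$ be its type-$k$ volume. Let $M_k(W,y)$ be the part of this volume with rank at most $y$. Call $W$ *typical* if its ratios lie in their supports and, for all $k$ and $y$,

$$\begin{aligned}|M_k(W)-n\pi_k\bar\beta_k|&\le C_0\sqrt{n\ell},\\|M_k(W,y)-yM_k(W)|&\le C_0\big(\sqrt{nw(y)\ell}+\ell\big).\end{aligned}\tag{4.5}$$

By (4.1), the summands in the second line are centered and have variance $O(w(y))$. Apply Bernstein's inequality on a grid of mesh $1/T$, and use monotonicity between grid points. For large $C_0$, every suffix of the arrival sequence is then typical, with total failure probability at most $1/T$.

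A *scenario* is a triple $(W,b,\lambda)$, where $W$ is typical, $b\ge0$, and $\lambda$ is an optimal resource dual for $\mathrm{OPT}(b;W)$. Its cutoffs are $q_k=\Pi_k(\lambda^\top a^k)$.

Choose $n_0=O(\ell)$ so that typical lists of length $n\ge n_0$ have $M_k(W)\ge cn$. Put $\varepsilon_n=\min\{\Delta,\sqrt{n\ell}\}$.

The next lemma refines the active-mass product estimate of Zhang (2026a). The new point is that $p$ acts only on the error in the volumes. Sampling error within a type costs only $\ell/n$.

**Lemma 4.2.** *Suppose that two scenarios of length $n\ge n_0$ satisfy $\|M(W)-M(W')\|_\infty=O(\Delta)$ and $\|b-b'\|_\infty=O(1)$. Let $\omega_k=|q_k-q_k'|$, and let $\delta_k$ be the $\nu_k$-mass between $q_k$ and $q_k'$. Then*

$$\sigma:=\sum_k\omega_k\delta_k\le C\rho_n,\qquad\text{where }\ \rho_n=\frac\ell n+\Big(\frac{\varepsilon_n}n\Big)^{1+1/p}.$$

*Proof.* Let $u$ and $u'$ be the accepted volumes in optimal solutions of the two scenarios. By complementary slackness, $u$ maximizes $\sum_k(\lambda^\top a^k)v_k$ over

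$$\mathcal P=\Big\{v:\ 0\le v\le M(W),\ \sum_kv_ka^k\le b\Big\}.$$

Projection raises a coefficient only when $u_k=M_k(W)$, and lowers it only when $u_k=0$. So $u$ also maximizes $q^\top v$ over $\mathcal P$. Likewise, $u'$ maximizes $q'^\top v$ over the corresponding polytope $\mathcal P'$.

For a fixed constraint matrix, the optimal set of a solvable linear program is Lipschitz in the right-hand side, in Hausdorff distance. The constant does not depend on the objective (Mangasarian and Shiau, 1987; see also Zhang, 2026a, Appendix A.3). Hence some maximizer $\tilde u$ of $q'^\top v$ over $\mathcal P$ has $\|\tilde u-u'\|_\infty\le C\varepsilon_n$.

Optimality of $u$ and $\tilde u$ gives $(q-q')^\top(u-\tilde u)\ge0$. Therefore

$$(q-q')^\top(u-u')\ge-C\varepsilon_n\sum_k\omega_k.\tag{4.6}$$

Write $q_k=Q_k(y_k)$ and $q_k'=Q_k(y_k')$. Then $(q_k-q_k')(y_k-y_k')=-\omega_k\delta_k$. Complementary slackness places $u_k$ between $M_k(W,y_k-)$ and $M_k(W,y_k)$, and similarly for $u_k'$. By (4.5),

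$$u_k-u_k'=M_k(W)(y_k-y_k')+O\Big(\varepsilon_n+\ell+\sqrt{n\ell\,(w(y_k)+w(y_k'))}\Big).$$

Lemma 2.2(b) gives $\omega_k^2(w(y_k)+w(y_k'))\le C\sigma$. Assumption 1(b) gives $\omega_k\le C\sigma^{1/(p+1)}$. Substituting into (4.6), we obtain

$$n\sigma\le C\big(\ell+\sqrt{n\sigma\ell}+\varepsilon_n\sigma^{1/(p+1)}\big).$$

If one of the first two terms is the largest, then $\sigma\le C\ell/n$. Otherwise $\sigma\le C(\varepsilon_n/n)^{1+1/p}$. ∎

### 4.3 Proof of Theorem 2.5(ii)

The policy moves its threshold to an end of the support whenever that end is plausible. This follows the boundary rules of Besbes et al. (2024) and Jiang et al. (2025). The telescoping argument is that of Vera and Banerjee (2021).

*The policy.* Let $z$ be the announced forecast. Before period $t$, discard every resource whose remaining capacity is below $\beta_+\max_k\|a^k\|_\infty$. Let $B$ be the resulting capacity, let $M^{<t}$ be the volumes already seen, and put $n=T-t$. If $n<n_0$, reject.

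Otherwise, call a scenario $(W,b',\lambda)$ of length $n$ *plausible* if

$$\|b'-\lfloor B\rfloor\|_\infty\le1+\beta_+\max_k\|a^k\|_\infty,\qquad\|M(W)+\lfloor M^{<t}\rfloor-z\|_\infty\le\Delta+\beta_++1.$$

If no scenario is plausible, reject. Otherwise, let $I_{t,k}$ be the smallest closed interval containing all plausible type-$k$ cutoffs. These intervals are functions of integer data determined by $z$ and the past. By Lemma 4.2 and atomlessness,

$$|I_{t,k}|\,\nu_k(I_{t,k})\le C\rho_n.\tag{4.7}$$

A type-$k$ request that fits is accepted exactly when $r_k^-\in I_{t,k}$ or $R_t>\max I_{t,k}$.

*The one-period loss.* The hindsight value is Lipschitz in capacity. Indeed, one can free capacity of resource $j$ by reducing the requests that use it, and each of these has bounded reward per unit of $j$. Discarding resources thus costs $O(1)$ in total. The last $n_0$ periods cost $O(\ell)$.

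Suppose that all suffixes are typical and the forecast is valid. Let $W$ be the true list of requests after period $t$, and write $I=I_{t,J_t}$. We claim that

$$\mathrm{OPT}(B;\{t\}\cup W)-V_tX_t-\mathrm{OPT}(B-a_tX_t;W)\le C|I|\mathbf 1\{R_t\in I\}.\tag{4.8}$$

If the request does not fit, it needs a resource of capacity zero, and the left side is zero. If $I=S_{J_t}$, the claim follows from the Lipschitz bound.

In the remaining case, let $\lambda$ be an optimal dual for $\mathrm{OPT}(B-a_tX_t;W)$, and put $s=\lambda^\top a^{J_t}$. This scenario is plausible, so $\Pi_{J_t}(s)\in I$. Since $\lambda$ is a supergradient, the left side of (4.8) is at most

$$\max_{0\le\xi\le1}\beta_t(R_t-s)(\xi-X_t).$$

- If $X_t=1$, then $\max I<r_{J_t}^+$ and $R_t\ge\min I$. Hence $s\le\max I$, and the loss is at most $\beta_t(\max I-R_t)^+$.
- If $X_t=0$, then $\min I>r_{J_t}^-$ and $R_t\le\max I$. Hence $s\ge\min I$, and the loss is at most $\beta_t(R_t-\min I)^+$.

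Both cases give (4.8).

*Summation.* For a fixed $z$, run the policy with forecast $z$, whether or not it is valid. Let

$$\Gamma(z)=\sum_{t\le T-n_0}|I_{t,J_t}|\mathbf 1\{R_t\in I_{t,J_t}\},$$

where a period with no plausible scenario contributes zero.

The summands are bounded and nonnegative. By (4.7), their conditional means are at most $C\rho_{T-t}$. For a small fixed $\theta$, it follows that $\mathbb Ee^{\theta\Gamma(z)}\le\exp(C\sum_n\rho_n)$.

There are $O(T^K)$ values of $z$. Telescoping (4.8) and applying (4.2) gives

$$\mathrm{Reg}_T\le C\ell+C\,\mathbb E\max_z\Gamma(z)\le C\ell+C\sum_{n=1}^T\rho_n.$$

The terms $\ell/n$ sum to $O(\ell^2)$. If $p=1$, so do the terms $(\varepsilon_n/n)^2$. If $p>1$, split the sum at $n_*=\Delta^2/\ell$:

$$\sum_{n\le n_*}(\ell/n)^{(p+1)/(2p)}+\sum_{n>n_*}(\Delta/n)^{1+1/p}\le C\Delta^{1-1/p}\ell^{1/p}.$$

This proves the theorem. ∎

## 5 Lower bounds

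### 5.1 The leading constant

*Proof of Theorem 2.4.* For finite $L(\nu)$, Theorem 2.3 with $\eta=\ell_d^{-1/3}$ gives the upper bound.

For the lower bound, divide the requests into $d$ nearly equal groups. Each request in group $j$ uses one unit of resource $j$ and nothing else. Regret is then a sum over $d$ multisecretary problems.

Fix $x\in(0,1)$. We show that $n$ requests with budget $B=\lfloor xn\rfloor$ force regret at least

$$\big(\tfrac12|Q'(x)|w(x)-o(1)\big)\log n.\tag{5.1}$$

Taking the supremum over $x$ will finish the proof. The logarithmic order here is due to Bray (2024), but we need the constant.

*The hindsight value.* Put $y=B/n$ and $q=Q(y)$. Let $n_y$ count the ranks below $y$, and let $U_{(B)}$ be the $B$-th smallest rank.

The variable $qB+\sum_t(V_t-q)^+$ has mean $n\phi(y)$. It exceeds $\mathrm{OPT}$ by at most $|n_y-B|\,|Q(U_{(B)})-q|$. Now $Q$ is bounded, and Lipschitz near $x$. Moreover, $\mathbb E(n_y-B)^2\le n$ and $\mathbb E(U_{(B)}-y)^2=O(1/n)$. Cauchy–Schwarz gives $\mathbb E\,\mathrm{OPT}\ge n\phi(y)-O(1)$.

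*The online value.* With $s$ requests left, let $sy_s$ be the remaining budget. Let $p_s$ be the conditional probability, given the past, of accepting the next request. Extend $\phi$ as a constant beyond $1$, which keeps it concave and nondecreasing.

By (2.1), regret is at least $G-O(1)$, where

$$G=n\phi(y_n)-\sum_s\mathbb E\phi(p_s)=\sum_s\mathbb Eg_s,$$

$$g_s=s\phi(y_s)-\phi(p_s)-(s-1)\mathbb E[\phi(y_{s-1})\mid\text{past}].$$

Each $g_s$ is nonnegative, by concavity when $s\ge2$ and by monotonicity when $s=1$.

Fix $0<c<|Q'(x)|$. Choose a small $\delta>0$ such that $|Q'|\ge c$ on $[x-2\delta,x+2\delta]\subset(0,1)$. Put $h=c(w(x)-2\delta)/2>0$.

Suppose that $|y_s-x|\le\delta$ and $s$ is large. The linear terms in $g_s$ cancel, so

$$g_s=D(p_s|y_s)+(s-1)\mathbb E[D(y_{s-1}|y_s)\mid\text{past}].$$

Here $y_{s-1}-y_s=(y_s-X)/(s-1)$, where $X$ is the decision. If $|p_s-y_s|>\delta$, the first term is at least $c\delta^2/2$. Otherwise, the second term is at least $c\,w(p_s)/(2s)$. In both cases $g_s\ge h/s$.

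The same cancellation over the first $n-s$ periods gives

$$s\,\mathbb ED(y_s|y_n)\le\sum_{r>s}\mathbb Eg_r\le G.$$

For large $n$, this implies $\mathbb P(|y_s-x|>\delta)\le CG/s$. Hence

$$G\ge h\sum_{s=\lceil\log n\rceil}^n\frac1s\Big(1-\frac{CG}s\Big)=(h-o(1))\log n-o(1)\,G.$$

Thus $\liminf G/\log n\ge h$. Letting $\delta\downarrow0$ and $c\uparrow|Q'(x)|$ proves (5.1). ∎

### 5.2 The probability of small regret

We now work with the family (2.2). Let

$$E=\{\sqrt T\le M-b\le2\sqrt T\}.$$

By the central limit theorem, $\mathbb P(E)$ tends to a positive constant.

**Lemma 5.1.** *Let $\ell\le h\le\sqrt T/2$. There is an event $\mathcal G$, not depending on the policy, with $\mathbb P(\mathcal G)\to1$ uniformly in $h$, such that the following holds. Every deterministic policy that knows all rewards in advance, and sees the sizes online, satisfies*

$$\mathbb P\Big(E\cap\mathcal G\cap\Big\{\mathrm{OPT}-\sum_tV_tX_t\le h^{1-1/p}\Big\}\Big)\le\frac{Ch}{\sqrt T}.$$

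*Proof.* **Step 1: Blocks and the good event.** Put $n_{-1}=0$ and $n_0=\lceil h^2\rceil$. Let $m\ge1$ be the largest integer with $2^mn_0\le T$. Set $n_j=2^jn_0$ for $0\le j<m$, and set $n_m=T$.

Block $j$ runs from the time when $n_j$ requests remain to the time when $n_{j-1}$ remain. Its length lies in $[n_j/2,n_j]$. Let $\xi_j$ be its centered total size.

We use the coupling of Komlós, Major, and Tusnády (1975). A centered sum of $k$ bounded i.i.d. variables can be coupled with a centered normal variable of the same variance, so that their difference exceeds $C\log k+v$ with probability at most $Ce^{-cv}$. Construct such a normal variable $G_j$ from $\xi_j$ and fresh independent randomness, separately for each block.

Put $x_0=C_1T^{-1/(2p)}$. Let $\mathcal G$ be the event that all of the following hold.

- For every $j$, $|\xi_j-G_j|\le C\ell$.
- The requests with $R\le\frac12+x_0$ have total size greater than $2\sqrt T$.
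- For all $n\le T$ and $x\ge0$, the requests among the last $n$ with $R\le\frac12+x$ have total size at most $C(nx^p+\ell)$.

For large constants, $\mathbb P(\mathcal G)\to1$. The last two properties follow from the endpoint mass estimate and Chernoff bounds. For the last, it suffices to check the values $x^p=2^i/T$.

**Step 2: Small regret permits few rejections.** Suppose that $E\cap\mathcal G$ holds and the realized regret is at most $r=h^{1-1/p}$.

Hindsight rejects the volume $M-b\le2\sqrt T$ with the lowest ratios. Its cutoff $q$ therefore lies in $[\frac12,\frac12+x_0]$. Let $B_n$ be the policy's capacity when $n$ requests remain. Then

$$\mathrm{OPT}-\sum_tV_tX_t=qB_0+\sum_t\beta_t\big[(R_t-q)^+-(R_t-q)X_t\big].$$

Every term on the right is nonnegative. Hence $B_0\le2r\le2h$. For every $\epsilon>0$, the rejected requests with $R_t>q+\epsilon$ also have total size at most $r/\epsilon$.

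The size rejected in the last $n$ periods is thus at most

$$r/\epsilon+C\big(n(x_0+\epsilon)^p+\ell\big).$$

For $n\ge h^2$, take $\epsilon=(r/n)^{1/(p+1)}$. The bound becomes $C\sqrt n\,\delta(n)$, where

$$\delta(n)=(h/\sqrt n)^{(p-1)/(p+1)}+\sqrt{n/T}.$$

We used $\ell\le h\le\sqrt n\,\delta(n)$. Because $p>1$, both terms of $\delta$ are geometrically summable over the blocks, and $\sum_j\delta(n_j)\le C$.

Put $z_j=B_{n_j}-\frac32n_j$, so that $z_m=0$. The difference $z_{j-1}-(z_j-\xi_j)$ is the size rejected in block $j$. Consequently, with $d_j=C\sqrt{n_j}\,\delta(n_j)$,

$$|z_{-1}|\le2h,\qquad|z_{j-1}-(z_j-G_j)|\le d_j\quad(0\le j\le m).\tag{5.2}$$

**Step 3: Such small corrections cannot aim the walk.** Let $\mathcal F_j$ be generated by all rewards and by the sizes and normal variables of blocks $m,\dots,j+1$. Then $z_j$ is $\mathcal F_j$-measurable. Since rewards and sizes are independent, $G_j$ is independent of $\mathcal F_j$.

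Define $\psi_{-1}=\mathbf 1_{[-2h,2h]}$ and

$$\psi_j(z)=\mathbb E\sup_{|v|\le d_j}\psi_{j-1}(z-G_j+v).$$

By induction on $j$, the conditional probability given $\mathcal F_j$ that the terminal condition and the conditions indexed $0,\dots,j$ in (5.2) all hold is at most $\psi_j(z_j)$. It remains to bound $\psi_m(0)$.

Each $\psi_j$ is even and nonincreasing on $[0,\infty)$, because both the local supremum and Gaussian convolution preserve this property. For such a function, the local supremum inserts a plateau of width $2d_j$ at the origin. Gaussian convolution preserves the integral, and the density of $G_j$ is at most $C/\sqrt{n_j}$. Writing $I_j=\int\psi_j$, we get

$$I_j=I_{j-1}+2d_j\psi_{j-1}(0),\qquad\psi_j(0)\le CI_j/\sqrt{n_j}.$$

First, $I_0=4h+2d_0\le Ch$. For $j\ge1$ we have $n_j\le4n_{j-1}$, so

$$I_j\le(1+C\delta(n_j))I_{j-1}.$$

The product of these factors is bounded. Therefore $I_m\le Ch$ and $\psi_m(0)\le Ch/\sqrt T$. ∎

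*Proof of Theorem 2.6.* Condition on the policy's internal randomness. Suppose that the message takes at most $N$ values on $E$. Fixing one value defines a policy to which Lemma 5.1 applies. On inputs where that value would not be sent, we let this policy reject any request that does not fit.

Take $h=c_0\sqrt T/N$, with $c_0$ small. In the stated range, $h\ge\ell$ for large $T$. By a union bound, the probability that $E\cap\mathcal G$ holds and the realized regret is at most $h^{1-1/p}$ is at most $Cc_0$. Choose $c_0$ so that this is below $\mathbb P(E)/2$.

The realized regret then exceeds $h^{1-1/p}$ with probability bounded away from zero. It is always nonnegative, so (i) follows.

In (ii), the forecast takes at most $3\sqrt T/\Delta$ values on $E$, and the same argument applies. ∎

## 6 Concluding remarks

Thin mass at a corner makes late corrections expensive, and uncertainty about total consumption makes them necessary. Once consumption is known, the remaining noise comes from requests that can also absorb it. The worst-case regret is then that of separate multisecretary problems, with the same leading constant.

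Three questions remain open. The bounds for inaccurate forecasts match only up to logarithmic factors. With $K$ types, Theorem 2.5(i) uses about $(K/2)\log_2T$ bits, and we have proved that this is necessary only for $K=1$. Finally, Theorem 2.3 uses the whole consumption sequence, and we do not know whether a few aggregate statistics suffice for general consumption vectors.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Ao, R., Jiang, J., and Simchi-Levi, D. (2025). Learning to price with resource constraints: From full information to machine-learned prices. Preprint.

Arlotto, A., and Gurvich, I. (2019). Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9.

Bansal, N., Dadush, D., Garg, S., and Lovett, S. (2018). The Gram–Schmidt walk: A cure for the Banaszczyk blues. *STOC*.

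Besbes, O., Kanoria, Y., and Kumar, A. (2024). Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

Bobkov, S. G., and Houdré, C. (1997). Isoperimetric constants for product probability measures. *Annals of Probability* 25.

Böckenhauer, H.-J., Komm, D., Královič, R., and Rossmanith, P. (2014). The online knapsack problem: Advice and randomization. *Theoretical Computer Science* 527.

Bondesson, L., and Thorburn, D. (2008). A list sequential sampling method suitable for real-time sampling. *Scandinavian Journal of Statistics* 35.

Bray, R. L. (2024). Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*.

Bray, R. L. (2026). The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$. arXiv:2601.14538.

Chen, Y., and Wang, W. (2025). Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.

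Deville, J.-C., and Tillé, Y. (2004). Efficient balanced sampling: The cube method. *Biometrika* 91.

Harshaw, C., Sävje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association* 119.

Jasin, S. (2014). Reoptimization and self-adjusting price control for network revenue management. *Operations Research* 62.

Jiang, J., Ma, W., and Zhang, J. (2025). Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. *Operations Research*.

Komlós, J., Major, P., and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF, I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 32; Part II, 34 (1976).

Li, X., and Ye, Y. (2022). Online linear programming: Dual convergence, new algorithms, and regret bounds. *Operations Research* 70.

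Lueker, G. S. (1998). Average-case analysis of off-line and on-line knapsack problems. *Journal of Algorithms* 29.

Lyu, L., and Cheung, W. C. (2023). Bandits with knapsacks: Advice on time-varying demands. *ICML*.

Mangasarian, O. L., and Shiau, T.-H. (1987). Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM Journal on Control and Optimization* 25.

Vera, A., and Banerjee, S. (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67.

Xu, H., Shen, O., Glynn, P., Ye, Y., and Jaillet, P. (2026). A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.

Zhang, J. (2026a). Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196.

Zhang, J. (2026b). Preprint on lower bounds for the multisecretary problem with support gaps, as cited in Zhang (2026a).
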